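# Dimension-Free Simulation of Stable Systems with Monotone Drift by Low-Rank Recurrent Neural Nets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recurrent neural nets can simulate incrementally stable systems over an infinite horizon, but the standard construction feeds back a copy of the whole state. We show that far fewer variables can suffice. Consider a system on a Hilbert space with an arbitrary maximal monotone drift, driven by finitely many bounded inputs through a bounded Lipschitz term. Suppose that it starts from a point, or from a set of small metric entropy, and is incrementally stable near its bounded reachable set. Then, for every $s>2$, its state and its $p$ outputs can be reproduced to accuracy $\varepsilon$, for all inputs and all time, by a net whose recurrent matrix has rank at most $C\varepsilon^{-s}+p$. The constant depends neither on the state dimension nor on the size or regularity of the drift, which may be nonlinear, unbounded, and discontinuous. The exponent $2$ cannot be lowered. The state is decoded nonlinearly, and the bound concerns rank rather than the number of neurons.

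**Keywords:** Dynamical systems, recurrent neural nets, model reduction, incremental stability, monotone operators, Gaussian width.

## 1. Introduction

We study how many variables a recurrent neural net must feed back in order to simulate a stable continuous-time system for all time. The question arises whenever a net stands in for a large component with few inputs, such as a circuit with many internal nodes or a distributed system with a few actuators. These components are often stiff as well as large. Diodes, friction, diffusion, and wave propagation all give vector fields with very large or infinite Lipschitz constants.

Simulation on finite intervals goes back to Sontag (1992) and Funahashi and Nakamura (1993). Hanson and Raginsky (2020) used incremental stability to remove the dependence on the horizon. Their net carries the entire $n$-dimensional state, and their size estimate grows with $n$ and with the Barron norm of the vector field. Later work treats fading-memory filters, through metric entropy (Pan et al., 2024) and through universality of contracting nets (Álvarez-López et al., 2026).

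Removing the dependence on $n$ is a problem of model reduction. Linear reduction is limited by Kolmogorov widths, which can decay very slowly (Zuyev et al., 2024; Hesthaven et al., 2026). Cohen et al. (2022) showed that a set of small entropy in a Hilbert space has a low-dimensional nonlinear code. That result is static and does not tell us how to update the code as the input arrives. Random projections have been applied to particle systems by Fornasier et al. (2011) and to discrete-time contractions by Cuchiero et al. (2022). For stiff systems, however, projecting the vector field gives errors that grow with its Lipschitz constant, while re-encoding after every small time step gives errors that add up.

In this paper, we obtain a bound free of both dimension and stiffness. We consider systems $\dot x\in-M(x)+f(x,u)$, where $M$ is maximal monotone and $f$ is bounded and Lipschitz. Under incremental stability, boundedness of trajectories, and an entropy condition on the initial states, $\varepsilon^{-2-o(1)}$ variables suffice to track the whole state forever. A constant multiple of $\varepsilon^{-2}$ is necessary in general. To our knowledge, no bound uniform over monotone drifts was known. The main new step shows that, on most short time intervals, a nonlinear contraction semigroup acts like a linear contraction when tested against the directions in which the input pushes. The result is an existence theorem, and we do not bound the number of neurons or the size of the weights.

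## 2. Monotone drift and incremental stability

Let $\mathcal H$ be a real Hilbert space, of finite or infinite dimension, with norm $|\cdot|$. Our systems have the form

$$\dot x\in -M(x)+f(x,u),\qquad y=Hx, \tag{1}$$

where $H:\mathcal H\to\mathbb R^p$ is bounded and linear. The inputs belong to the set $\mathcal U$ of measurable maps from $\mathbb R_+$ to $U:=\{v\in\mathbb R^m:|v|\le R\}$.

The possibly multivalued operator $M$ is *maximal monotone*: $\langle a-a',x-x'\rangle\ge0$ whenever $a\in M(x)$ and $a'\in M(x')$, and no proper extension has this property. Examples are continuous monotone maps on $\mathbb R^n$, subdifferentials of proper closed convex functions, and negatives of generators of linear contraction semigroups. The closure $\mathcal D$ of the domain of $M$ is convex.

We use the following facts (Brezis, 1973, Chapter III). For $\xi\in\mathcal D$ and locally integrable $g$, the inclusion $\dot x\in-M(x)+g$ has a unique weak solution with $x(0)=\xi$. It is continuous and takes values in $\mathcal D$. Solutions $x,x'$ with forcings $g,g'$ satisfy, for $t_0\le t$,

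$$|x(t)-x'(t)|^2\le|x(t_0)-x'(t_0)|^2+2\int_{t_0}^t\langle g-g',x-x'\rangle, \tag{2}$$

$$|x(t)-x'(t)|\le|x(t_0)-x'(t_0)|+\int_{t_0}^t|g-g'|. \tag{3}$$

We write $S_t\xi$ for the solution with $g=0$.

The proofs also use *mixed inputs* $\nu$. A mixed input consists of finitely many $u_b\in\mathcal U$ and measurable weights $\lambda_b(t)\ge0$ summing to one, and it acts by $f(x,\nu(t)):=\sum_b\lambda_b(t)f(x,u_b(t))$. If $f$ is $\Lambda$-Lipschitz and bounded by $\Lambda$, then Picard iteration and (3) give a flow $\varphi^\nu_t$ with

$$|\varphi_t^\nu(\xi)-\varphi_t^\nu(\xi')|\le e^{\Lambda t}|\xi-\xi'|,\qquad|\varphi^\nu_t(\xi)-S_t\xi|\le\Lambda t. \tag{4}$$

Fix a nonempty set $\mathcal K\subset\mathcal D$ of initial states. Its reachable set is $\mathcal R:=\{\varphi_t^u(\xi):\xi\in\mathcal K,\ u\in\mathcal U,\ t\ge0\}$.

**Definition 1** *System (1) is* incrementally stable near $\mathcal R$*, with time $T$ and margin $r>0$, if*

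$$|\varphi_T^u(\xi)-\varphi_T^u(\xi')|\le\tfrac1{100}|\xi-\xi'|$$

*for all $u\in\mathcal U$, all $\xi\in\mathcal R$, and all $\xi'\in\mathcal D$ with $\operatorname{dist}(\xi',\mathcal R)\le r$.*

Exponential incremental stability, with any overshoot, implies this property. So does Assumption 3 of Hanson and Raginsky (2020), provided $\mathcal R$ has compact closure in their open invariant set. Indeed, for large $T$, their Lemma 5 handles nearby pairs and their $\mathcal{KL}$ bound handles the others.

## 3. Approximate simulation and order

A *model of order $\tilde n\ge1$* is a system

$$\dot{\tilde x}=\tilde f(\tilde x,u),\qquad\tilde y=\tilde H\tilde x,\qquad\tilde x(t)\in\mathbb R^{\tilde n},$$

with $\tilde f$ continuous and locally Lipschitz in $\tilde x$, uniformly on $U$. Following Sontag (1992), we say that it *simulates (1) to accuracy $\varepsilon$ for all time* if there are continuous maps $\gamma:\mathcal H\to\mathbb R^{\tilde n}$ and $\alpha:\mathbb R^{\tilde n}\to\mathcal H$ with the following property. For every $x(0)=\xi\in\mathcal K$ and $u\in\mathcal U$, the solution with $\tilde x(0)=\gamma(\xi)$ satisfies

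$$|x(t)-\alpha(\tilde x(t))|<\varepsilon\quad\text{and}\quad|y(t)-\tilde y(t)|<\varepsilon\qquad\text{for all }t\ge0.$$

A *recurrent neural net* is a model with

$$\tilde f(\tilde x,u)=-\tfrac1\tau\tilde x+\sigma(\tilde A\tilde x+\tilde Bu).$$

Here $\sigma:\mathbb R\to(0,1)$ is a fixed increasing Lipschitz function with limits $0$ and $1$, applied coordinatewise. The rank of $\tilde A$ counts the variables that are fed back. More precisely, the projection of $\tilde x$ onto the sum of the row spaces of $\tilde A$ and $\tilde H$ obeys a closed equation. The output of the net is therefore that of a model of order at most $\operatorname{rank}\tilde A+p$.

## 4. Simulating stable systems with low-rank recurrent nets

Let $\operatorname{cov}(B,\eta)$ be the least size of an $\eta$-net of $B$ contained in $B$. We fix $\Lambda\ge1$ and make two assumptions.

**Assumption 2** *The map $f:\mathcal D\times U\to\mathcal H$ is $\Lambda$-Lipschitz and bounded by $\Lambda$, and $R,\|H\|\le\Lambda$.*

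**Assumption 3** *The set $\mathcal R$ has diameter at most $\Lambda$, and (1) is incrementally stable near $\mathcal R$ with time $T\in[1,\Lambda]$ and margin $1/\Lambda$. Moreover, $\log\operatorname{cov}(\mathcal K,\eta)\le\Lambda\eta^{-2}$ for all $\eta>0$.*

The entropy condition holds for a single initial state. Some restriction on $\mathcal K$ is unavoidable, because $\alpha\circ\gamma$ must be close to the identity there.

**Theorem 4** *For every $s>2$ there is a constant $C=C(m,\Lambda,s)$ with the following property. If system (1) satisfies Assumptions 2 and 3 and $0<\varepsilon\le1$, then it is simulated to accuracy $\varepsilon$ for all time by a recurrent neural net with*

$$\operatorname{rank}\tilde A\le C\varepsilon^{-s}+p.$$

*It is also so simulated by a model of order at most $C\varepsilon^{-s}+p$.*

The following special case shows how little is asked of the drift.

**Corollary 5** *Let $F:\mathbb R^n\to\mathbb R^n$ be continuous, with $F(0)=0$ and $\langle F(x)-F(x'),x-x'\rangle\le-|x-x'|^2$. If $\|B\|,\|H\|,R\le1$, then Theorem 4 holds for $\dot x=F(x)+Bu$, $x(0)=0$, with $C$ depending only on $m$ and $s$.*

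**Proof** Take $M=-F$ and $T=\Lambda=5$. The reachable set lies in the unit ball, and distances contract by the factor $e^{-t}$. ■

### 4.1. Technical lemmas

Throughout, Assumptions 2 and 3 are in force, and $C$ denotes constants depending only on $m,\Lambda,s$.

The *Gaussian width* of a finite set $B$ is $w(B):=\mathbb E\max_{x\in B}\langle g,x\rangle$, where $g$ is standard Gaussian on the span of $B$. For other sets we take the supremum over finite subsets. Width is unchanged by taking closed convex hulls or by reflection, and it is additive over Cartesian products and Minkowski sums. As a function of a finite indexed family it is continuous and sublinear, so $w(\{\int g_j\})\le\int w(\{g_j\})$. The unit ball of $\mathbb R^k$ has width at most $\sqrt k$. We need three standard results (Vershynin, 2018; Gordon, 1988).

- **(G1)** Sudakov–Fernique: a $\lambda$-Lipschitz map between subsets of Hilbert spaces multiplies width by at most $\lambda$.
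- **(G2)** Sudakov: $\log\operatorname{cov}(B,\eta)\le Cw(B)^2/\eta^2$.
- **(G3)** Gordon: let $E$ be a closed subset of the unit sphere of $\mathbb R^n$ and let $d\ge8w(E)^2$. The kernel of a standard Gaussian $d\times n$ matrix $G$ meets $E$ with probability at most $e^{-d/16}$.

This form of (G3) follows from Gordon's bound $\mathbb E\min_{e\in E}|Ge|\ge\sqrt{d/2}-w(E)$ and Gaussian concentration.

The first lemma says that the drift cannot create width.

**Lemma 6** *For $B\subset\mathcal D$, let $B_t:=\{\varphi_t^\nu(\xi):\xi\in B,\ \nu\text{ mixed}\}$. Then*

$$w(B_t)+w(U)\le e^{\Lambda t}\big(w(B)+w(U)\big).$$

*If $B$ is totally bounded, the trajectories starting in $B$ form a totally bounded subset of $C([0,T];\mathcal H)$.*

**Proof** Take finitely many trajectories $x_j$, with forcings $g_j(t)=f(x_j(t),\nu_j(t))$. Fix $\lambda>0$ and orthonormal vectors $e_j$ in an auxiliary space. Put

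$$X_j(t):=(x_j(t),\lambda e_j),\qquad Y_j:=X_j(t)+\Big(\int_t^{t+\kappa}g_j,\ 0\Big).$$

By (2) and continuity of the $x_j$,

$$|X_i(t+\kappa)-X_j(t+\kappa)|^2\le|Y_i-Y_j|^2+o(\kappa)$$

as $\kappa\to0$, uniformly for bounded $t$. Since $|Y_i-Y_j|^2\ge2\lambda^2$ for $i\ne j$, the map $Y_j\mapsto X_j(t+\kappa)$ is $(1+o(\kappa))$-Lipschitz. Hence (G1) gives

$$w(\{X_j(t+\kappa)\})\le w(\{X_j(t)\})+\int_t^{t+\kappa}w(\{g_j\})+o(\kappa).$$

Sum over a partition of $[0,t]$, let $\kappa\to0$, and then let $\lambda\to0$. The vectors $g_j(t')$ lie in the convex hull of $f(\{x_j(t')\}\times U)$, so

$$w(\{x_j(t)\})\le w(B)+\Lambda\int_0^t\big(w(\{x_j(t')\})+w(U)\big)\,dt'.$$

Grönwall's inequality proves the first claim.

If $B$ is totally bounded, then so is each $B_t$: apply the first claim and (G2) to a finite net of $B$, and use (4). By (3), two trajectories that are $\kappa$-close at all multiples of $\kappa$ in $[0,T]$ are $(1+2\Lambda)\kappa$-close on $[0,T]$. The second claim follows. ■

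**Lemma 7** *Let $\mathcal R_T$ be the set of states reachable from $\mathcal K$ at times $0,T,2T,\dots$. Then $\log\operatorname{cov}(\mathcal R_T,\eta)\le C\eta^{-2}$. The trajectories starting in $\mathcal K$ are uniformly equicontinuous on $\mathbb R_+$.*

**Proof** By Lemma 6 and (G2), the states reachable at time $T$ from one point have an $\eta/2$-net of size at most $e^{C/\eta^2}$. Every point of $\mathcal R_T\setminus\mathcal K$ equals $\varphi^u_T(\xi)$ for some $\xi\in\mathcal R_T$. Replacing $\xi$ by a point of a $2\eta$-net of $\mathcal R_T$ moves $\varphi^u_T(\xi)$ by less than $\eta/2$. Therefore

$$\operatorname{cov}(\mathcal R_T,\eta)\le\operatorname{cov}(\mathcal K,\eta)+e^{C/\eta^2}\operatorname{cov}(\mathcal R_T,2\eta).$$

The left side equals $1$ for $\eta\ge\Lambda$. Taking logarithms and summing a geometric series gives the bound. Equicontinuity follows from Lemma 6 with $B=\mathcal R_T$. ■

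The next lemma is the main step. It reduces the effect of an input over a short block to a list of integrals whose length does not depend on $M$.

**Lemma 8** *Let $0<\eta\le\frac12$ and $0<h\le T\eta$. Let $\ell\ge\eta^{-8(m+1)}$ be an integer and put $\delta:=h/\ell$. There are linear operators $P_i(\xi,t)$ on $\mathcal H$, for $0\le i<\ell$, of norm at most one and norm-continuous in $(\xi,t)\in\mathcal D\times[0,\delta]$, with the following property. Define*

$$\Gamma_i(\xi,\nu):=\int_0^\delta P_i(\xi,t)^*f\big(S_{i\delta+t}\xi,\nu(i\delta+t)\big)\,dt.$$

*If $|\Gamma_i(\xi,\nu)-\Gamma_i(\xi,\nu')|\le\eta\delta$ for all $i$, then $|\varphi_t^\nu(\xi)-\varphi_t^{\nu'}(\xi)|\le C\eta h$ for all $t\in[0,h]$.*

**Proof** Fix $\xi$. Write $b(t,v):=f(S_t\xi,v)$ and $\Delta^\nu(t):=\varphi_t^\nu(\xi)-S_t\xi$, so that $|\Delta^\nu|\le\Lambda h$ on $[0,h]$. Let $\mathcal P$ be the convex set of $\ell$-tuples of norm-continuous maps from $[0,\delta]$ to operators of norm at most one. For $P\in\mathcal P$, set

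$$\mathcal E(\xi,\nu,P):=\sum_{i<\ell}\int_0^\delta\max_{v\in U}\Big|\big\langle b(i\delta+t,v),\ \Delta^\nu(i\delta+t)-P_i(t)\Delta^\nu(i\delta)\big\rangle\Big|\,dt.$$

This is convex in $P$. We will make it at most $C\eta^2h^2$ for every $\nu$.

*Step 1 - Inner products have bounded variation:* Let each of $\Delta,\Delta'$ be one of the curves $\Delta^\nu$ or the zero curve. By (3), $|\Delta(t)-\Delta'(t)|-2\Lambda t$ is nonincreasing. Since $|\Delta-\Delta'|$ starts at zero and is nonnegative, its total variation on $[0,h]$ is at most $4\Lambda h$. By polarization, $\langle\Delta,\Delta'\rangle$ has total variation at most $Ch^2$.

*Step 2 - A linear fit on average:* Take finitely many curves $\Delta_j=\Delta^{\nu_j}$ and probability weights $\mu_j$. Define

$$Y_ta:=\sum_j\sqrt{\mu_j}\,a_j\Delta_j(t),\qquad K_t:=Y_t^*Y_t.$$

Let $o_{ijj'}$ be the oscillation of $\langle\Delta_j,\Delta_{j'}\rangle$ on $[i\delta,(i+1)\delta]$, and put

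$$\theta_i:=\Big(\sum_{j,j'}\mu_j\mu_{j'}o_{ijj'}^2\Big)^{1/2}+\frac{h^2}{\ell}.$$

Step 1 gives $\sum_i\theta_i^2\le Ch^4$. Hence $\ell^{-1}\sum_i\sqrt{\theta_i}\le Ch\ell^{-1/4}$.

The Hilbert–Schmidt norm of $K_{i\delta+t}-K_{i\delta}$ is at most $\theta_i$ for $t\in[0,\delta]$. Thus $K_{i\delta+t}\preceq Q_i:=K_{i\delta}+\theta_iI$, which means that $\|Y_{i\delta+t}Q_i^{-1/2}\|\le1$. As a regularized form of the factorization of Douglas (1966), take

$$P_i(t):=Y_{i\delta+t}\,Q_i^{-1}\,Y_{i\delta}^*.$$

Then $P\in\mathcal P$, and

$$\|Y_{i\delta+t}-P_i(t)Y_{i\delta}\|=\theta_i\|Y_{i\delta+t}Q_i^{-1}\|\le\sqrt{\theta_i}.$$

Applying the adjoint to any vector $x\in\mathcal H$ gives

$$\sum_j\mu_j\big\langle x,\ \Delta_j(i\delta+t)-P_i(t)\Delta_j(i\delta)\big\rangle^2\le\theta_i|x|^2.$$

Choose an $\eta^2$-net $V$ of $U$ with $|V|\le C\eta^{-2m}$. The maximum over $U$ in $\mathcal E$ is at most the sum over $V$ plus $C\eta^2h$. By Cauchy–Schwarz and the choice of $\ell$,

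$$\sum_j\mu_j\mathcal E(\xi,\nu_j,P)\le Ch^2\big(\eta^{-2m}\ell^{-1/4}+\eta^2\big)<C'\eta^2h^2. \tag{5}$$

*Step 3 - One fit for all inputs:* By Lemma 6, we can choose the $\Delta_j$ to be an $\eta^2h$-net of all the curves $\Delta^\nu$ in the uniform norm. Consider the open convex set of vectors $(a_j)$ such that, for some $P\in\mathcal P$,

$$a_j>\mathcal E(\xi,\nu_j,P)-C'\eta^2h^2\quad\text{for all }j.$$

This set is closed under increasing coordinates. If it missed the origin, a separating hyperplane would therefore give probability weights contradicting (5). So a single $P$ works for all $j$, and the net property gives $\mathcal E(\xi,\nu,P)\le C\eta^2h^2$ for all $\nu$.

By (4), $\mathcal E$ is $Ch$-Lipschitz in $\xi$, uniformly in $\nu$ and $P$. Combine the tuples found for different $\xi$ using a locally finite partition of unity on $\mathcal D$, subordinate to balls of radius $\eta^2h$. By convexity, the resulting continuous family satisfies

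$$\mathcal E(\xi,\nu,P(\xi,\cdot))\le C\eta^2h^2\qquad\text{for all }\xi,\nu. \tag{6}$$

*Step 4 - Comparing two inputs:* Put $e:=\Delta^\nu-\Delta^{\nu'}$ and $e_*:=\max_{[0,h]}|e|$. We bound $|e(t)|^2$ by (2) and modify the integral in three ways.

- Replacing the forcings by $b(\cdot,\nu)$ and $b(\cdot,\nu')$ costs at most $Ch^2e_*$.
- Discarding the last incomplete interval of length less than $\delta$ costs at most $C\delta e_*$.
- Replacing $e(i\delta+t)$ by $P_i(\xi,t)e(i\delta)$ on the remaining intervals costs at most $C\eta^2h^2$, by (6).

What remains is $2\sum_i\langle\Gamma_i(\xi,\nu)-\Gamma_i(\xi,\nu'),e(i\delta)\rangle\le2\eta he_*$. Since $h\le T\eta$ and $\delta\le\eta h$, we obtain $e_*^2\le C\eta he_*+C\eta^2h^2$. Hence $e_*\le C\eta h$. ■

We next compress a family of sets that depends on a parameter. The cost involves the dimension of the parameter but no modulus of continuity. Random embeddings were combined with the Lovász local lemma earlier by Abraham et al. (2007).

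**Lemma 9** *Let $Z\subset\mathbb R^k$ be compact, $k\ge1$, and let $F:Z\times\Omega\to\mathcal H$. Suppose that the maps $F(\cdot,\omega)$ are uniformly equicontinuous and that $w(F(z,\Omega))\le W$ for all $z$. For every $r>0$ there exist*

- *an integer $d\le C(k\log(2k)+W^2/r^2)$,*
- *bounded linear maps $G(z):\mathcal H\to\mathbb R^d$, norm-continuous in $z$, and*
- *finitely many $\omega_b\in\Omega$ and continuous functions $\lambda_b:Z\times\mathbb R^d\to[0,1]$ summing to one,*

*such that, for all $z$ and $\omega$,*

$$\lambda_b\big(z,G(z)F(z,\omega)\big)>0\quad\Longrightarrow\quad|F(z,\omega_b)-F(z,\omega)|\le r.$$

**Proof** By (G2) and the Arzelà–Ascoli theorem, the maps $F(\cdot,\omega)$ form a totally bounded family in the uniform norm. Some finite-rank orthogonal projection therefore moves all their values by at most $r/4$. It suffices to prove the claim for the projected family, with $r/2$ in place of $r$. We may thus assume $\mathcal H=\mathbb R^n$.

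Take the standard triangulation of a fine cubical grid in $\mathbb R^k$, with $k!$ simplices per cube. For each simplex $\Theta$ meeting $Z$, let

$$A_\Theta:=\{F(z,\omega)-F(z,\omega'):z\in Z\cap\Theta,\ \omega,\omega'\in\Omega\}.$$

Since $n$ is now fixed, equicontinuity gives $w(A_\Theta)\le2W+r$ when the grid is fine enough. Let $E_\Theta$ be the closure of $\{v/|v|:v\in A_\Theta,\ |v|\ge r/2\}$. Because $0\in A_\Theta$, this set lies in $(2/r)\overline{\operatorname{conv}}A_\Theta$. Hence $w(E_\Theta)\le4W/r+2$.

Attach an independent standard Gaussian $d\times n$ matrix to each vertex, and define $G(z)$ by linear interpolation. Call $\Theta$ *bad* if its vertex matrices satisfy $\sum_{j=0}^ka_jG_jv=0$ for some unit vector $a\in\mathbb R^{k+1}$ and some $v\in E_\Theta$. This means that the kernel of $[G_0\ \cdots\ G_k]$ meets the set of tensors $a\otimes v$. By (G1), that set has width at most $\sqrt2(\sqrt{k+1}+w(E_\Theta))$. For $d$ as in the statement, with $C$ large, (G3) shows that $\Theta$ is bad with probability at most $e^{-d/16}$.

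The local lemma states that finitely many events of probability at most $\pi$, each independent of the collection of all but $D$ others, can be avoided simultaneously if $e\pi(D+1)\le1$ (Alon and Spencer, 2016). Here only simplices that share a vertex interact, so $D+1\le3^kk!$. We can therefore choose the matrices so that no simplex is bad.

By compactness, there is $\beta>0$ such that

$$|G(z)(F(z,\omega)-F(z,\omega'))|<\beta\quad\Longrightarrow\quad|F(z,\omega)-F(z,\omega')|<r/2.$$

Choose the $\omega_b$ so that the maps $z\mapsto G(z)F(z,\omega_b)$ form a uniform $\beta/2$-net of all such maps. The weights $(\beta-|c-G(z)F(z,\omega_b)|)_+$ have a sum $\Sigma(z,c)$, which is at least $\beta/2$ whenever $c=G(z)F(z,\omega)$. Add $(\beta/2-\Sigma)_+$ to the first weight and normalize. ■

We now build a sampled simulator on $[0,T]$. It stores the state as a short chain of corrections on successively finer time scales, an arrangement borrowed from the logarithmic method of Bentley and Saxe (1980).

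**Lemma 10** *Let $0<\eta\le\frac12$. Let $Z_0$ be a closed ball in $\mathbb R^{k_0}$ with $1\le k_0\le\eta^{-2}$, and let $D_0:Z_0\to\mathcal D$ be continuous. There exist integers $k\le C\eta^{-s}$ and $N$, with $\delta:=T/N\le T\eta$, compact convex sets $Z_1,\dots,Z_{N-1}\subset\mathbb R^k$, and bounded continuous maps*

$$D_i:Z_i\to\mathcal D,\qquad\Phi_i:Z_i\times[0,\delta]\times U\to\mathbb R^k,\qquad\Psi_i:Z_i\times\mathbb R^k\to Z_{i+1}\qquad(i<N)$$

*with the following property, where $Z_N:=\mathcal D$ and $D_N:=\mathrm{id}$. For all $z_0\in Z_0$ and $u\in\mathcal U$, the recursion*

$$z_{i+1}=\Psi_i\Big(z_i,\int_0^\delta\Phi_i(z_i,t,u(i\delta+t))\,dt\Big) \tag{7}$$

*satisfies $|D_i(z_i)-\varphi^u_{i\delta}(D_0(z_0))|\le C_1\eta$ for $0\le i\le N$. Here $C_1=C_1(m,\Lambda,s)$.*

**Proof** Fix a positive integer $q$ with $2+2/q<s$. Set

$$J:=\lceil\eta^{-1/q}\rceil,\quad L:=(8m+9)q,\quad N:=J^L,\quad\ell:=J^{L-q},\quad h:=\ell\delta.$$

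Then $h\le T\eta$ and $\ell\ge\eta^{-8(m+1)}$, so Lemma 8 applies.

*Step 1 - Convexified flows:* Define families of maps from $\mathcal D$ to $\mathcal D$ by

$$\Omega_0:=\{\mathrm{id}\},\qquad\Omega_{i+1}:=\operatorname{conv}\{\varphi_\delta^\nu\circ\omega:\ \omega\in\Omega_i,\ \nu\text{ mixed}\}.$$

By induction, $\Omega_j\circ\Omega_i\subset\Omega_{i+j}$, and the members of $\Omega_i$ are $e^{\Lambda i\delta}$-Lipschitz. Write $\Omega_i(\xi)$ for their set of values at $\xi$. Convex hulls preserve width, so Lemma 6 gives

$$w(\Omega_i(\xi))\le(e^{\Lambda i\delta}-1)w(U)\le Ci\delta\qquad(i\le N). \tag{8}$$

*Step 2 - Coding the state:* Write $0<i<N$ with $L$ digits in base $J$. Suppose its last nonzero digit is the $j$th from the left. Let $i^-$ be obtained by setting that digit to zero, and put $r_i:=\eta J^{-j}$. Fewer than $J^j$ indices have a given $j$, so

$$\sum_{0<i<N}r_i\le L\eta,\qquad(i-i^-)\delta\le TJ^{1-j}. \tag{9}$$

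Call $i,i^-,i^{--},\dots,0$ the *ancestors* of $i$.

Given $Z_{i^-}$ and $D_{i^-}$, apply Lemma 9 with tolerance $r_i$ to $F(z,\omega):=\omega(D_{i^-}(z))$, where $\omega\in\Omega_{i-i^-}$. Denote the resulting linear maps by $G_i(z)$. Let $Z_i$ be the product of $Z_{i^-}$ with a closed ball containing all codes $G_i(z)F(z,\omega)$, and define

$$D_i(z,c):=\sum_b\lambda_b(z,c)\,\omega_b(D_{i^-}(z)).$$

Then

$$|D_i(z,G_i(z)x)-x|\le r_i\qquad\text{for all }x\in\Omega_{i-i^-}(D_{i^-}(z)). \tag{10}$$

Every $z\in Z_i$ has a prefix $z|_a\in Z_a$ for each ancestor $a$ of $i$. Convexity and the composition rule give

$$D_i(z)\in\Omega_{i-a}(D_a(z|_a)). \tag{11}$$

By (8) and (9), the ratio $W/r$ in this use of Lemma 9 is at most $CJ/\eta$. The dimensions $k_i$ of the sets $Z_i$ thus satisfy

$$k_i\le C\big(k_{i^-}\log(2k_{i^-})+J^2\eta^{-2}\big).$$

Each index is at most $L$ generations from $0$, so $k_i\le CJ^2\eta^{-2}\log^L(1/\eta)$.

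*Step 3 - Coding the input:* For $0\le i<N$, the index $a:=\ell\lfloor i/\ell\rfloor$ is an ancestor of $i$. For $z\in Z_i$ and an input $v$ on $[0,\delta]$, put $\xi:=D_a(z|_a)$ and

$$F(z,v):=\int_0^\delta P_{i-a}(\xi,t)^*f\big(S_{(i-a)\delta+t}\xi,v(t)\big)\,dt.$$

The integrand is continuous on the compact set $Z_i\times[0,\delta]\times U$ and is $\Lambda$-Lipschitz in the input value. So Lemma 9 applies with $W=\delta\Lambda w(U)$ and $r=\eta\delta$. It gives linear maps $G'_i(z)$, inputs $v_b$, and weights $\lambda'_b$.

Let $\Phi_i$ be the integrand multiplied by $G'_i(z)$. Let $\nu_i(z,c)$ be the mixture of the $v_b$ with weights $\lambda'_b(z,c)$. If $c=\int_0^\delta\Phi_i(z,t,v(t))\,dt$, then

$$|F(z,\nu_i(z,c))-F(z,v)|\le\eta\delta. \tag{12}$$

All dimensions used are at most $CJ^2\eta^{-2}\log^{L+1}(1/\eta)\le C\eta^{-s}$. We pad with zeros to a common dimension $k$.

*Step 4 - Updating the code:* Put $x^+:=\varphi_\delta^{\nu_i(z,c)}(D_i(z))$, which is bounded and continuous in $(z,c)$. Define $\Psi_{N-1}(z,c):=x^+$. For $i<N-1$, the index $a':=(i+1)^-$ is an ancestor of $i$, and (11) gives $x^+\in\Omega_{i+1-a'}(D_{a'}(z|_{a'}))$. Define

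$$\Psi_i(z,c):=\big(z|_{a'},\ G_{i+1}(z|_{a'})x^+\big)\in Z_{i+1}.$$

By (10), this code decodes to within $r_{i+1}$ of $x^+$. Set $r_N:=0$.

Now run (7) and write $\hat x_i:=D_i(z_i)$. Let $a<N$ be a multiple of $\ell$. The prefix $z_i|_a$ equals $z_a$ for $a\le i<a+\ell$. Let $\nu$ be the concatenation of the mixed inputs produced in these steps. By (12) and Lemma 8, the trajectories from $\hat x_a$ under $\nu$ and under $u(a\delta+\cdot)$ stay within $C\eta h$ of each other for time $h$. By (4), the rounding errors add at most $e^{\Lambda h}\sum_{a<j\le a+\ell}r_j$. Thus

$$\big|\hat x_i-\varphi_{(i-a)\delta}^{u(a\delta+\cdot)}(\hat x_a)\big|\le C\Big(\eta h+\sum_{a<j\le a+\ell}r_j\Big)\qquad(a\le i\le a+\ell).$$

The true flow amplifies each block's error by at most $e^{\Lambda T}$. Summing over the $T/h$ blocks and using (9) completes the proof. ■

### 4.2. Proof of Theorem 4

Let $0<\rho\le1/(12\Lambda)$. At the end, $\rho$ will be a small constant multiple of $\varepsilon$.

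*Step 1 - Restarting at multiples of $T$:* By Lemma 7, $\mathcal R_T$ has a $\rho$-net $\mathcal N$ with $\log|\mathcal N|\le C\rho^{-2}$. We encode it as in Cohen et al. (2022). The Johnson–Lindenstrauss lemma maps $\mathcal N$ into $\mathbb R^{k_0}$, with $k_0\le C\rho^{-2}$, changing distances by a factor of at most two. Kirszbraun's theorem extends Lipschitz maps between subsets of Hilbert spaces without increasing their constants. After composing with the metric projection onto $\mathcal D$, we obtain $2$-Lipschitz maps

$$E:\mathcal H\to\mathbb R^{k_0},\qquad D_0:\mathbb R^{k_0}\to\mathcal D,\qquad D_0(E(a))=a\quad(a\in\mathcal N).$$

Call a pair $(x,z)$ *matched* if $x\in\mathcal R$, $\operatorname{dist}(x,\mathcal R_T)\le\rho$, and $|z-E(x)|\le\rho$. For such a pair, choose $a\in\mathcal N$ within $2\rho$ of $x$. Then $|z-E(a)|\le5\rho$, so $|D_0(z)-x|\le12\rho$.

Let $Z_0$ be a closed ball containing the $\rho$-neighborhood of $E(\mathcal R)$. Apply Lemma 10 with $\eta=\rho/C$, where $C$ is large enough that $\eta\le\frac12$, $k_0\le\eta^{-2}$, and $C_1\eta\le\rho/8$. Starting from a matched pair $(x(0),z_0)$, incremental stability shows that the final estimate lies within $12\rho/100+\rho/8<\rho/4$ of $x(T)$.

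Replace $\Psi_{N-1}$ by $E\circ\Psi_{N-1}$, and $D_N$ by $D_0$. Regard $Z_0$ as a subset of $\mathbb R^k$, and extend all the maps to $z\in\mathbb R^k$ by first projecting onto the relevant $Z_i$. For every matched pair and every input, (7) now gives

$$|D_i(z_i)-x(i\delta)|\le C\rho,\qquad|z_N-E(x(T))|\le\frac\rho2,\qquad\operatorname{dist}(x(T),\mathcal R_T)\le\frac\rho{100}. \tag{13}$$

The last bound uses $\varphi^u_T(\mathcal R_T)\subset\mathcal R_T$. In particular, the final pair is matched with room to spare.

*Step 2 - Passing to continuous time:* We use clocked registers, as in Branicky (1995). The clock is a planar oscillator with polar coordinates $(r,2\pi\theta/T)$ and equations $\dot r=1-r$, $\dot\theta=1$. Write $\theta\bmod T=i\delta+t'$ with $0\le t'<\delta$.

For small $\kappa>0$, choose continuous nonnegative functions $a_1,a_2,a_3$ of $t'$ that vanish at $0$ and $\delta$, as follows.

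- The function $a_1$ is at most $1$, equals $1$ on $[\kappa,\delta-4\kappa]$, and vanishes after $\delta-3\kappa$.
- The functions $a_2$ and $a_3$ are supported in $[\delta-3\kappa,\delta-2\kappa]$ and $[\delta-\kappa,\delta]$, respectively. Each has integral $1/\kappa$.

Three registers $c,z',z\in\mathbb R^k$ evolve by

$$\dot c=a_1\Phi_i(z,t',u)-a_3c,\qquad\dot z'=a_2(\Psi_i(z,c)-z'),\qquad\dot z=a_3(z'-z).$$

Let $\chi:[0,\delta]\to[0,1]$ be continuous, equal to $1$ on $[\kappa,\delta-2\kappa]$, and equal to $0$ at $0$ and on $[\delta-\kappa,\delta]$. The decoder and the output are given by

$$\alpha_0:=\chi(t')S_{t'}D_i(z)+(1-\chi(t'))D_{i'}(z'),\qquad\dot{\tilde y}=\kappa^{-1}(H\alpha_0-\tilde y),$$

where $i'=i$ for $t'<\delta/2$ and $i'=i+1$ otherwise. These expressions are continuous for $r>0$, including across step boundaries. Together they define a system $\dot\zeta=\mathcal F(\zeta,u)$ of dimension $k':=3k+p+2$. Its initial state $\gamma_0(\xi)$ is given by $r=1$, $\theta=0$, $c=0$, $z=z'=E(\xi)$, and $\tilde y=H\xi$.

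We claim that, for small $\kappa$, every absolutely continuous curve starting at $\gamma_0(\xi)$ and satisfying

$$|\dot\zeta-\mathcal F(\zeta,u)|\le\kappa^2 \tag{14}$$

stays in a fixed compact set $\mathcal Q\subset\{r>1/2\}$ and obeys $|\alpha_0-x|\le C\rho$ and $|\tilde y-y|\le C\rho$.

Below, $o(1)$ refers to $\kappa\to0$, uniformly in the trajectory and the period. Under (14), $r=1+O(\kappa^2)$ and $\dot\theta=1+O(\kappa^2)$. Suppose that a clock period begins with $(x,z)$ matched and $|c|,|z-z'|\le\kappa$. Measure time from that moment, and let $z_i$ be the exact recursion (7) started at $z$. The $i$th step begins at time $i\delta+o(1)$. If it begins with $z=z_i+o(1)$ and $|c|,|z-z'|\le\kappa$, then its three phases act as follows.

1. While $a_1$ is active, $z$ and $z'$ move by $O(\kappa^2)$. At the end, $c$ equals the integral in (7) up to $o(1)$.
2. While $a_2$ is active, $z$ and $c$ move by $O(\kappa^2)$. Variation of constants gives $z'=z_{i+1}+o(1)$ at the end.
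3. While $a_3$ is active, $z'$ moves by $O(\kappa^2)$. At the end, $|c|$ and $|z-z'|$ are $O(e^{-1/(2\kappa)}+\kappa^2)$, hence at most $\kappa$.

These estimates use only that $\Phi_i$ and $\Psi_i$ are bounded and uniformly continuous on bounded sets. By induction they hold for all $N$ steps. The period ends at time $T+o(1)$. By (13) and the equicontinuity in Lemma 7, the pair $(x,z)$ is then matched again. The argument therefore repeats in every period, and the registers stay bounded.

Whenever $z$ or $z'$ has nonzero weight in $\alpha_0$, it is within $o(1)$ of the corresponding exact code. So (4), (13), and equicontinuity give $|\alpha_0-x|\le C\rho+\Lambda\delta+o(1)\le C\rho$. The output equation averages $H\alpha_0$ over a time scale $\kappa$. Since $y$ is bounded and uniformly continuous, $|\tilde y-y|\le C\rho$ as well. This proves the claim.

*Step 3 - Building the net:* Let $\mathcal Q'\subset\{r>0\}$ be a compact neighborhood of $\mathcal Q$. Feedforward nets with activation $\sigma$ are dense in the continuous functions on compact sets (Pinkus, 1999). Hence there are $W,A,B,\mu$ with

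$$|\mathcal F(\zeta,v)+\zeta-W\sigma(A\zeta+Bv+\mu)|<\kappa^2\qquad\text{on }\mathcal Q'\times U.$$

By adding $k'$ neurons with small output weights, we may assume that $W$ has a right inverse $W^+$. Started at $\gamma_0(\xi)$, the model

$$\dot\zeta=-\zeta+W\sigma(A\zeta+Bu+\mu) \tag{15}$$

satisfies (14) for as long as it stays in $\mathcal Q'$. By the claim, it never leaves $\mathcal Q$. Multiply $\alpha_0$ by a cutoff near $r=0$ to make it globally continuous. With $\rho=\varepsilon/C$ for a large enough $C$, (15) simulates (1) to accuracy $\varepsilon$ for all time. Its order is $k'\le C\varepsilon^{-s}+p$.

Finally, we lift (15) to a net as in Sontag (1992):

$$\dot{\tilde x}_1=-\tilde x_1+\sigma\Big(AW\tilde x_1+\frac{\mu}{\sigma(0)}\tilde x_0+Bu\Big),\qquad\dot{\tilde x}_0=-\tilde x_0+\sigma(0).$$

Take $\tilde x_1(0)=W^+\gamma_0(\xi)$ and $\tilde x_0(0)=\sigma(0)$. Then $\tilde x_0$ is constant and $W\tilde x_1$ solves (15). The output is linear in $\tilde x$, the decoder is $\alpha_0(W\tilde x_1)$, and the recurrent matrix has rank at most $k'+1$. ■

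## 5. Quantitative lower bounds

The exponent in Theorem 4 cannot be reduced below two, even if the model only has to match one output on a finite interval. The proof uses the Borsuk–Ulam method of DeVore et al. (1989).

**Proposition 11** *There is an absolute constant $c>0$ with the following property. For every $\varepsilon>0$ there is a finite-dimensional system (1), with $m=p=1$ and $\mathcal K=\{0\}$, that satisfies Assumptions 2 and 3 with $\Lambda=7$, and for which every model matching the output to accuracy $\varepsilon$ on $[0,3]$, for all inputs, has order greater than $c\varepsilon^{-2}$. In particular, every such recurrent net has $\operatorname{rank}\tilde A>c\varepsilon^{-2}-1$.*

**Proof** Take $c:=10^{-6}$ and $k:=\lfloor c\varepsilon^{-2}\rfloor$. We may assume $k\ge1$. Put $N:=2k$. On $L^2(\mathbb R/\mathbb Z)$, let $V_t$ be translation by $t$, and let $b_0:=\sqrt{2N}\,\mathbf 1_{[0,1/(2N)]}$. Choose a Fourier partial sum $b$ of $b_0$ with $|b-b_0|\le(48N)^{-1/2}$. On the trigonometric polynomials of that degree, consider

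$$\dot x=-x-\partial_rx+bu,\qquad\dot y=-y+\min(|x|,1),\qquad|u|\le1,$$

with state $(x,y)$ and output $y$. The operator $M(x,y)=(x+\partial_rx,\ y)$ is maximal monotone. Reachable states have $|x|\le1$ and $0\le y\le1$. The flow has Lipschitz constant at most $(1+t)e^{-t}$, which is below $1/100$ at $t=7$. So the assumptions hold.

For $a\in[-1,1]^N$, let $v_a:[0,1]\to[-1,1]$ equal $a_i$ on the slot $I_i:=[\frac{i-1}N,\frac{i-1/2}N]$ and zero elsewhere. The functions $\int_{I_i}V_{-t}b_0\,dt$ are tents with disjoint interiors, each of squared norm $1/(6N^2)$. Consequently, if $|a|^2\ge N/2$, the vector $X_a:=\int_0^1v_a(t)V_{-t}b\,dt$ satisfies

$$(48N)^{-1/2}\le|X_a|\le1.$$

A nonzero polynomial $\pi$ of degree at most $k$ is nonzero at $k$ or more of the points $1,\dots,N$. Let $\pi$ range over the unit sphere $\mathbb S^k$ of this polynomial space. Define $a_i(\pi)$ by clipping $\lambda\pi(i)$ to $[-1,1]$. The map $\pi\mapsto a(\pi)$ is odd and continuous. By compactness, a large $\lambda$ ensures $|a(\pi)|^2\ge k=N/2$ on the whole sphere.

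Suppose a model of order at most $k$ matches the output. Its state at time $1$ under the input $e^{-t}v_{a(\pi)}(t)$ is continuous in $\pi$. By the Borsuk–Ulam theorem, some pair $\pm a$ with $|a|^2\ge N/2$ gives the same model state. Continue both inputs by $-e^{-t}v_a(t-1)$ on $[1,2]$, and by zero afterwards. The model outputs then agree, so the difference $d(t)$ of the true outputs satisfies $|d(t)|<2\varepsilon$ on $[1,3]$.

Since $V_1$ is the identity, for $t\ge2$ one run has $x(t)=0$ and the other has $|x(t)|=2e^{-t}|X_a|\le1$. Therefore

$$2e^{-3}|X_a|=|d(3)-e^{-1}d(2)|<4\varepsilon.$$

This forces $k>e^{-6}/(384\varepsilon^2)>c\varepsilon^{-2}$, a contradiction. The rank bound follows from Section 3. ■

The $x$-equation alone is of the type in Corollary 5, and its two states at time $1$ are $2e^{-1}|X_a|$ apart. So the exponent $2$ is optimal in that corollary too.

**Remark 12** The decoder in Theorem 4 must be nonlinear, in contrast to that of Hanson and Raginsky (2020). Take the system above on all of $L^2(\mathbb R/\mathbb Z)$, with $\mathcal K=\{(b_0,0)\}$ and $u=0$. Its $x$-component passes through $2N$ orthogonal vectors of norm at least $1/e$. An affine subspace within $1/(2e)$ of all of them has dimension at least $3N/2-1$, and $N$ is arbitrary.

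**Remark 13** The Hilbert norm is also essential. Consider $\dot x=-x-\partial_rx+bu$ on $C_0(\mathbb R)$, which is contracting in the supremum norm. Choose $b$ with $\|b\|_\infty\le1$ whose translates realize every sign pattern on the slots $I_1,\dots,I_N$. The two inputs supplied by the Borsuk–Ulam argument give states at least $1/(2e)$ apart at time $1$. Thus, for every $k$, some such system has no simulator of order $k$ and accuracy $1/(4e)$.

We do not know whether Theorem 4 holds with $s=2$.
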